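Claude

*Autonomous unpublished manuscript*

Research Article

# Geometric Decay of the Semigroup Residual in a Viscosity Extragradient Method for Equilibrium and Fixed Point Problems

We consider finitely many monotone, continuous, Lipschitz-type equilibrium problems and two nonexpansive semigroups that have a common solution in a real Hilbert space. Uniform asymptotic regularity is not assumed. We run the scheme of Latif and Eslamian at exponentially distributed times and correct a randomly selected iterate. For viscosity steps of order $1/n$, the output converges strongly, almost surely, to the solution of the selecting variational inequality. Count each evaluation of $T(t)$ once, however large $t$ is. After $O(N)$ evaluations, the root mean square residual of one semigroup, chosen in advance, is geometrically small in $N$, and all other residuals are $O(N^{-1/2})$. If the semigroups commute, both of their residuals can be made geometrically small. Among span methods, the geometric order is optimal and requires exponentially long times, and the order $N^{-1/2}$ is optimal up to a factor $\sqrt{\log N}$.

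## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. For $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem asks for $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. Its solution set is $\operatorname{Sol}(f,C)$. We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$, and of *Lipschitz type* with constants $c_1,c_2>0$ if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

A *nonexpansive semigroup* $\mathcal T=\{T(t):t\ge0\}$ consists of nonexpansive self-mappings of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. Its common fixed point set is $F(\mathcal T)$. It is *uniformly asymptotically regular* (u.a.r.) if, for each $s$, $T(t+s)x-T(t)x\to0$ as $t\to\infty$, uniformly on bounded sets. We measure accuracy by the residuals
$$r_{\mathcal T}(x,\tau)=\sup_{0\le t\le\tau}\|x-T(t)x\|,\qquad r_{\mathcal T}(x)=r_{\mathcal T}(x,1).$$

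Let $h$ be a $k$-contraction of $C$, and let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$. Building on Marino and Xu [2], Anh [3], and Cianciaruso et al. [4], Latif and Eslamian [1] studied the following scheme for bifunctions $f_1,\dots,f_m$ and semigroups $\mathcal T,\mathcal S$:
$$\begin{aligned}
w_{n,i}&=\operatorname{argmin}\{\lambda_{n,i}f_i(x_n,w)+\tfrac12\|w-x_n\|^2:w\in C\},\\
z_{n,i}&=\operatorname{argmin}\{\lambda_{n,i}f_i(w_{n,i},z)+\tfrac12\|z-x_n\|^2:z\in C\},\\
y_n&=\alpha_nx_n+\sum_{i=1}^m\beta_{n,i}z_{n,i}+\gamma_nT(t_n)x_n+\eta_nS(t_n)x_n,\\
x_{n+1}&=P_C\big(\theta_n\gamma h(x_n)+(I-\theta_nA)y_n\big).
\end{aligned}\tag{1}$$
We have inserted $P_C$ to keep the iterates in $C$. Put $\Omega=\bigcap_i\operatorname{Sol}(f_i,C)\cap F(\mathcal T)\cap F(\mathcal S)$. Their Theorem 7 states that, for u.a.r. semigroups, $\Omega\ne\emptyset$, $t_n\to\infty$ and suitable parameters, $x_n$ converges strongly to the point $x^\star\in\Omega$ satisfying
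$$\langle(A-\gamma h)x^\star,x-x^\star\rangle\ge0,\qquad x\in\Omega.\tag{2}$$
No rate is given.

Related schemes have since been developed for parallel computation [5], countable families [6] and vanishing parameters [7]. For convergence alone, the u.a.r. assumption can be avoided by integrating along orbits [4], or by Suzuki's identity $F(\mathcal T)=F(T(1))\cap F(T(\sqrt2))$ [8]. The best general rates come from anchoring. Halpern's iteration [9] gives $\|x_N-Tx_N\|=O(1/N)$ for one nonexpansive mapping [10, 11], and anchored extragradient methods give the same order for one monotone Lipschitz operator; see [13]. This order is optimal for deterministic methods that evaluate only $T$ [12]. We know of no better order for a general nonexpansive semigroup from $N$ point evaluations.

Scheme (1), however, may evaluate $T(t)$ at arbitrarily large times. In this paper we show that this freedom gives a geometric rate, with no u.a.r. assumption, error bound or strong monotonicity of the semigroup. Theorem 8 retains strong convergence to $x^\star$, now in mean square and, for square-summable $\theta_n$, almost surely. For $\theta_n=O(1/n)$ and suitable times, a corrected iterate has a geometrically small residual for $\mathcal T$, and residuals $O(N^{-1/2})$ for the other constraints. Both semigroups can be treated geometrically if they commute. Theorem 10 gives lower bounds for span methods, and Section 4 treats a single semigroup and the powers of a single mapping. All upper bounds on residuals are in mean square. We claim no rate for $\|x_n-x^\star\|$.

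The main tool is Lemma 5, by which Halpern steps at exponential times approximate the resolvent of the generator. For linear semigroups, its starting point is the Laplace formula for the resolvent. Anchored equations for nonlinear semigroups appear in [14, 15], and exponential durations are used in randomized Hamiltonian Monte Carlo [16]. Our correction is an inexact proximal point method [17] with decreasing parameters. Lemma 7 uses the classical estimate for ergodic means (see [18]), and the last lower bound adapts the maximum function of nonsmooth complexity theory [19].

## 2. Preliminaries

For a random vector $X$, write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. For a maximal monotone operator $M$, put
$$J_\tau=(I+\tau M)^{-1},\qquad d_\tau(x)=\|x-J_\tau x\|.$$
The mapping $I-J_\tau$ is nonexpansive and demiclosed at zero, and its zeros are those of $M$. In particular, $d_\tau$ is $1$-Lipschitz.

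**Lemma 1** (Kōmura; see [20, Théorèmes 3.1 and 4.1]). *For a nonexpansive semigroup $\mathcal T$ on $C$, there is a maximal monotone $M$ with $\overline{D(M)}=C$ and $M^{-1}0=F(\mathcal T)$ such that the following holds. If $v\in My$, then $t\mapsto T(t)y$ is $\|v\|$-Lipschitz, and its derivative belongs to $-MT(t)y$ almost everywhere.*

We write $d_\tau^{\mathcal T}$ when this operator needs to be specified. Differentiation for $u\in D(M)$, followed by density, gives Bénilan's inequality
$$\|T(t)u-y\|^2\le\|u-y\|^2-2\int_0^t\langle v,T(s)u-y\rangle\,ds,\qquad u\in C,\ v\in My.\tag{3}$$
With $y=J_\tau x$, we have $\|x-T(t)x\|\le2\|x-y\|+t\,d_\tau(x)/\tau$. Hence
$$r_{\mathcal T}(x,\tau)\le3d^{\mathcal T}_\tau(x).\tag{4}$$

**Lemma 2.** *If $M$ is maximal monotone and $v\in My$, then*
$$d_\tau(z)^2\le\|z-y\|^2+\tau^2\|v\|^2.\tag{5}$$
*In particular, $d_\tau(z)^2\le(1+\tau^2/\sigma^2)d_\sigma(z)^2$ for $\sigma,\tau>0$.*

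*Proof.* Put $g=z-J_\tau z$, $p=\tau v$ and $q=z-y$. Monotonicity gives $\langle g-p,q-g\rangle\ge0$, that is, $\|g-\frac{p+q}2\|\le\frac12\|p-q\|$. Thus
$$\|g\|\le\tfrac12(\|p+q\|+\|p-q\|)\le(\|p\|^2+\|q\|^2)^{1/2}.$$
For the last assertion, take $y=J_\sigma z$ and $v=(z-y)/\sigma$. ∎

Call $f$ *admissible* if it vanishes on the diagonal, is monotone, continuous and of Lipschitz type, and each $f(x,\cdot)$ is convex and subdifferentiable on $C$. These are the assumptions of [1]. By [21, Lemma 2.12], for $x\in H$ and $\tau>0$ there is a unique $J_\tau x\in C$ such that
$$\tau f(J_\tau x,y)\ge\langle x-J_\tau x,\,y-J_\tau x\rangle,\qquad y\in C.\tag{6}$$
This is the resolvent of the monotone operator $z\mapsto\{v:f(z,y)\ge\langle v,y-z\rangle\ \forall y\in C\}$ on $C$. That operator is maximal by Minty's theorem, and its zero set is $\operatorname{Sol}(f,C)$. We write $r_i(x)=\|x-J_1x\|$ for the residual of $f_i$.

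**Lemma 3.** *Let $f$ be admissible and $0<2\lambda\max\{c_1,c_2\}\le1$. Let $w,z$ be obtained from $x\in C$ by the first two lines of (1). Then, for $p\in\operatorname{Sol}(f,C)$,*
$$\|z-p\|^2\le\|x-p\|^2-(1-2\lambda c_1)\|x-w\|^2,\qquad \|x-J_\lambda x\|\le2\|x-w\|.$$

*Proof.* The first inequality is due to Anh [22]; see [1, Lemma 6]. Put $u=J_\lambda x$. Optimality of $w$ gives $\lambda(f(x,u)-f(x,w))\ge\langle x-w,u-w\rangle$. Add (6) with $y=w$, and use monotonicity and the Lipschitz-type condition:
$$\|u-w\|^2\le\lambda\big(f(x,u)-f(x,w)-f(w,u)\big)\le\tfrac12\|x-w\|^2+\tfrac12\|w-u\|^2.$$
Therefore $\|u-w\|\le\|x-w\|$. ∎

**Lemma 4** (see [2, 23]). *(i) If $0<\theta\le\|A\|^{-1}$, then $\|I-\theta A\|\le1-\theta\bar\gamma$.*

*(ii) Let $\mu>0$, $0\le\mu\theta_n\le1$ and $\sum\theta_n=\infty$. If real sequences satisfy $e_{n+1}\le(1-\mu\theta_n)e_n+\theta_n\delta_n$ for large $n$, and $\limsup\delta_n\le\delta$, then $\limsup e_n\le\delta/\mu$.*

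Part (ii) is Xu's lemma applied to $(e_n-\delta/\mu)_+$.

In the next two lemmas, $F(\mathcal T)\ne\emptyset$, so all orbits are bounded. For $x\in C$, $\sigma>0$ and an integer $j\ge1$, define $B_{\sigma,j}(x)=u_j$ by
$$u_0=x,\qquad u_i=\frac{x+i\,T(s_i)u_{i-1}}{i+1},\qquad 1\le i\le j,\tag{7}$$
where the $s_i$ are independent and exponentially distributed with means $\sigma/i$.

**Lemma 5.** *For the generator of $\mathcal T$,*
$$\mathbb E\|B_{\sigma,j}(x)-J_\sigma x\|^2\le\frac{d_\sigma(x)^2}{j+1}.\tag{8}$$
*Moreover, if $t$ is exponential with mean $\sigma$, then*
$$d_\sigma(x)^2\le3\,\mathbb E\|x-T(t)x\|^2.\tag{9}$$

*Proof.* Put $y=J_\sigma x$ and $v=(x-y)/\sigma\in My$. If $s$ is exponential with mean $\rho$, then $\mathbb E\int_0^s\varphi=\rho\,\mathbb E\varphi(s)$ for bounded continuous $\varphi$. Take expectations in (3) and complete the square:
$$\mathbb E\|T(s)u-y+\rho v\|^2\le\|u-y\|^2+\rho^2\|v\|^2,\qquad u\in C.\tag{10}$$
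By (7), $(i+1)(u_i-y)=i\big(T(s_i)u_{i-1}-y+(\sigma/i)v\big)$. Applying (10) conditionally on $u_{i-1}$, we obtain
$$(i+1)^2\,\mathbb E\|u_i-y\|^2\le i^2\,\mathbb E\|u_{i-1}-y\|^2+\|x-y\|^2.$$
Summation proves (8). The case $j=1$ gives $d_\sigma(x)\le d_\sigma(x)/\sqrt2+\frac12\|x-T(t)x\|_2$, and (9) follows because $(2-\sqrt2)^{-2}<3$. ∎

Now fix $\kappa\in\,]0,1/2]$ and positive integers $\ell,j_0,\dots,j_{\ell-1}$. Put $\sigma_l=\kappa^{l-\ell}$, so that $\sigma_l$ decreases to $\sigma_\ell=1$. Using fresh random times at each stage, define the *correction*
$$v_0=x,\qquad v_{l+1}=B_{\sigma_l,j_l}(v_l),\qquad \Phi(x)=v_\ell.\tag{11}$$
It uses $\sum_lj_l$ evaluations of $\mathcal T$. Set
$$\Pi=\prod_{l=0}^{\ell-1}\Big(\kappa^2+\frac1{j_l+1}\Big).$$

**Lemma 6.** *We have $\|\Phi(x)-p\|\le\|x-p\|$ for $p\in F(\mathcal T)$, and*
$$\mathbb E\,r_{\mathcal T}(\Phi(x))^2\le9\,\Pi\,d_{\sigma_0}(x)^2,\qquad \|\Phi(x)-x\|_2\le13\,d_{\sigma_0}(x).$$

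*Proof.* The first assertion follows by induction from (7). Put $\delta_l=d_{\sigma_l}(v_l)$. Apply (5) with $y=J_{\sigma_l}v_l$, $v=(v_l-y)/\sigma_l$, $z=v_{l+1}$ and $\tau=\kappa\sigma_l$:
$$\delta_{l+1}^2\le\|v_{l+1}-J_{\sigma_l}v_l\|^2+\kappa^2\delta_l^2.$$
By (8),
$$\mathbb E\delta_{l+1}^2\le\Big(\kappa^2+\frac1{j_l+1}\Big)\mathbb E\delta_l^2.$$
Together with (4), this gives the residual bound. Each factor is at most $3/4$, so (8) also gives $\|v_{l+1}-v_l\|_2\le(1+2^{-1/2})(3/4)^{l/2}\delta_0$. These bounds sum to less than $13\delta_0$. ∎

Suppose next that $\mathcal T$ and $\mathcal S$ *commute*, meaning $T(t)S(s)=S(s)T(t)$ for all $s,t\ge0$. Put
$$O(x,\tau)=\sup_{0\le s,t\le\tau}\|x-T(t)S(s)x\|,\qquad \rho_l=576^{\ell-l}.$$
Starting from $v_0=x$, let $v_{l+1}$ be the average of $64$ points $T(t)S(s)v_l$, with all times independent and uniform on $[0,\rho_l]$. Define $\Psi(x)=v_\ell$.

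**Lemma 7.** *For commuting semigroups, $\|\Psi(x)-p\|\le\|x-p\|$ for $p\in F(\mathcal T)\cap F(\mathcal S)$, and*
$$\|O(\Psi(x),1)\|_2\le2^{-\ell}O(x,\rho_0),\qquad\|\Psi(x)-x\|_2\le2\,O(x,\rho_0).$$

*Proof.* The first assertion is immediate. Condition on $v_l$, and write $O_l=O(v_l,\rho_l)$ and $Z(t,s)=T(t)S(s)v_l$. Let $\bar z$ be the mean of $Z$ over $[0,\rho_l]^2$. For $0\le u\le\rho_l$,
$$\|T(u)\bar z-\bar z\|^2=\rho_l^{-2}\iint\big(\|T(u)\bar z-Z(t,s)\|^2-\|\bar z-Z(t,s)\|^2\big)\,dt\,ds.$$
For $t\ge u$, we have $\|T(u)\bar z-Z(t,s)\|\le\|\bar z-Z(t-u,s)\|$. For $t<u$, we have
$$\|T(u)\bar z-Z(t,s)\|\le\|\bar z-v_l\|+\|T(u)v_l-v_l\|+\|v_l-Z(t,s)\|\le3O_l.$$
Hence $\|T(u)\bar z-\bar z\|^2\le9O_l^2u/\rho_l$. By commutativity, the same bound holds for $S(u)$. Therefore $O(\bar z,\rho_{l+1})\le O_l/4$.

The conditional variance of $v_{l+1}$ is at most $O_l^2/64$, and $O(\cdot,\tau)$ is $2$-Lipschitz. It follows that $\|O_{l+1}\|_2\le\frac12\|O_l\|_2$. Since $\|v_{l+1}-v_l\|\le O_l$, both estimates follow. ∎

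Separability of $H$ is not needed for measurability. Let $\varphi(p,y)$ be a continuous objective, strongly convex in $y\in C$, with $p$ in a separable metric space. Apply the Lindelöf property to the sets $\{p:\varphi(p,y)<q\}$ for rational $q$. This yields a countable $Y\subset C$ with $\inf_Y\varphi(p,\cdot)=\inf_C\varphi(p,\cdot)$ for every $p$. The first point of $Y$ whose value is within $1/n$ of the infimum is Borel in $p$ and converges to the minimizer. By induction, all iterates below are Borel with separable range.

## 3. Main Results

We first prove the convergence theorem and then examine the sharpness of its rates.

**Theorem 8.** *Let $f_1,\dots,f_m$ be admissible with constants $c_{1,i},c_{2,i}$, and put $L=\max_i\{2c_{1,i},2c_{2,i}\}$. Let $\mathcal T,\mathcal S$ be nonexpansive semigroups on $C$ with $\Omega\ne\emptyset$. Let $h,A$ be as in Section 1, with $\gamma>0$ and $\mu:=\bar\gamma-\gamma k>0$. Generate $\{x_n\}$ from $x_0\in C$ by (1), where the $t_n$ are independent exponential variables with arbitrary means $\tau_n\ge1$. Assume that the deterministic parameters satisfy:*

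*(i) $0<\theta_n\le1/(2\|A\|)$, $\theta_n\to0$ and $\sum\theta_n=\infty$;*

*(ii) $\lambda_{n,i}\in[a,b]\subset\,]0,1/L[$;*

*(iii) $\alpha_n,\beta_{n,i},\gamma_n,\eta_n\ge\omega>0$ and $\alpha_n+\sum_i\beta_{n,i}+\gamma_n+\eta_n=1$.*

*Then (2) has a unique solution $x^\star\in\Omega$, and the following statements hold.*

*(a) $\mathbb E\|x_n-x^\star\|^2\to0$. If $\sum\theta_n^2<\infty$, then $\|x_n-x^\star\|\to0$ almost surely.*

*For (b) and (c), assume also that $\theta_n\le\bar\theta/n$ for $n\ge1$. Fix $N\ge1$, choose $\nu$ independently and uniformly from $\{N,\dots,2N-1\}$, and put*
$$\underline\tau=\min_{N\le n<2N}\tau_n,\qquad R=\max\Big\{\|x_0-x^\star\|,\ \frac{\|\gamma h(x^\star)-Ax^\star\|}\mu\Big\}.$$

*(b) If $\kappa^{-\ell}\le\underline\tau$, then $\hat x=\Phi(x_\nu)$ satisfies $\|\hat x-x^\star\|\le\|x_\nu-x^\star\|$ and*
$$\mathbb E\,r_{\mathcal T}(\hat x)^2\le\frac{KR^2}N\,\Pi,\qquad \mathbb E\Big[r_{\mathcal S}(\hat x,\underline\tau)^2+\sum_ir_i(\hat x)^2\Big]\le\frac{KR^2}N.$$

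*(c) If the semigroups commute and $576^\ell\le\underline\tau$, then $\hat x=\Psi(x_\nu)$ satisfies $\|\hat x-x^\star\|\le\|x_\nu-x^\star\|$ and*
$$\mathbb E\big[r_{\mathcal T}(\hat x)^2+r_{\mathcal S}(\hat x)^2\big]\le\frac{KR^2}N\,4^{-\ell},\qquad\mathbb E\sum_ir_i(\hat x)^2\le\frac{KR^2}N.$$

*The constant $K$ depends only on $m,\omega,a,bL$ and $\bar\theta\|A\|$.*

*Proof.* The set $\Omega$ is closed and convex. By Lemma 4(i), $P_\Omega(I-\theta_0(A-\gamma h))$ is a contraction of $C$. Its unique fixed point is the unique solution of (2). Put $g=\gamma h(x^\star)-Ax^\star$, $e_n=\|x_n-x^\star\|^2$ and
$$D_n=\sum_i\big(\|x_n-w_{n,i}\|^2+\|x_n-z_{n,i}\|^2\big)+\|x_n-T(t_n)x_n\|^2+\|x_n-S(t_n)x_n\|^2.$$

*Step 1: a basic inequality.* For convex weights $a_i$,
$$\Big\|\sum_i a_iu_i\Big\|^2=\sum_i a_i\|u_i\|^2-\sum_{i<j}a_ia_j\|u_i-u_j\|^2.$$
Apply this to $y_n-x^\star$, keep the pairs that involve $x_n$, and use Lemma 3. With $c=\omega^2(1-bL)$, we get
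$$\|y_n-x^\star\|^2\le e_n-cD_n,\qquad\|y_n-x_n\|^2\le D_n.\tag{12}$$

Let $p_n$ be the point projected in the last line of (1). Then $p_n-x^\star=q_n+\theta_ng$, where
$$q_n=\theta_n\gamma(h(x_n)-h(x^\star))+(I-\theta_nA)(y_n-x^\star).$$
Lemma 4(i) gives
$$\|q_n\|\le\theta_n\gamma k\sqrt{e_n}+(1-\theta_n\bar\gamma)\|y_n-x^\star\|\le(1-\mu\theta_n)\sqrt{e_n}.$$
By induction, $e_n\le R^2$, and hence $D_n\le R^2/c$. Convexity of the square, (12) and $\theta_n\bar\gamma\le1/2$ also give
$$\|q_n\|^2\le(1-\mu\theta_n)e_n-\tfrac c2D_n.$$

Furthermore, $e_{n+1}\le\|q_n\|^2+2\theta_n\langle g,p_n-x^\star\rangle$. We have $\|g\|\le\|A\|R$ and $\|p_n-x_n\|\le\sqrt{D_n}+2\theta_n\|A\|R$. Young's inequality now yields, with $K_1=8\|A\|^2/c$,
$$e_{n+1}\le(1-\mu\theta_n)e_n-\tfrac c4D_n+2\theta_n\langle g,x_n-x^\star\rangle+K_1R^2\theta_n^2.\tag{13}$$

*Step 2: control of the residuals.* Let $\mathbb E_n$ denote expectation given $t_0,\dots,t_{n-1}$, and put
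$$G_\tau(x)=d^{\mathcal T}_\tau(x)^2+d^{\mathcal S}_\tau(x)^2+\sum_ir_i(x)^2.$$
For $\tau\le\tau_n$, Lemma 2 and (9) give $d_\tau^{\mathcal T}(x_n)^2\le6\,\mathbb E_n\|x_n-T(t_n)x_n\|^2$, and likewise for $\mathcal S$. Lemmas 2 and 3 give $r_i(x_n)^2\le4(1+a^{-2})\|x_n-w_{n,i}\|^2$. Thus, with $K_2=6+4a^{-2}$,
$$G_\tau(x_n)\le K_2\,\mathbb E_nD_n,\qquad 1\le\tau\le\tau_n.\tag{14}$$

*Step 3: proof of (a).* For each $\varepsilon>0$, there is $K_\varepsilon$ such that
$$2\langle g,x-x^\star\rangle\le\varepsilon+K_\varepsilon G_1(x)\qquad(x\in C,\ \|x-x^\star\|\le R).$$
Otherwise some bounded sequence would satisfy $G_1\to0$ and $2\langle g,\cdot-x^\star\rangle>\varepsilon$. By demiclosedness, its weak cluster points would lie in $\Omega$, contradicting (2).

Put $K'=K_\varepsilon K_2$. Once $K'\theta_n\le c/4$, (13) and (14) imply
$$e_{n+1}\le(1-\mu\theta_n)e_n+\theta_n(\varepsilon+K_1R^2\theta_n)+K'\theta_n(\mathbb E_nD_n-D_n).\tag{15}$$
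Taking expectations and applying Lemma 4(ii) gives $\limsup\mathbb Ee_n\le\varepsilon/\mu$.

If $\sum\theta_n^2<\infty$, the last terms in (15) are the increments of an $L^2$-bounded martingale. The tails $\zeta_n=\sum_{i\ge n}K'\theta_i(\mathbb E_iD_i-D_i)$ therefore tend to zero almost surely. By (15),
$$e_{n+1}+\zeta_{n+1}\le(1-\mu\theta_n)(e_n+\zeta_n)+\theta_n(\varepsilon+K_1R^2\theta_n+\mu\zeta_n).$$
Hence $\limsup e_n\le\varepsilon/\mu$ almost surely. Letting $\varepsilon$ tend to zero along a sequence proves (a).

*Step 4: proof of (b) and (c).* Sum (13) over $N\le n<2N$:
$$\frac c4\sum_{n=N}^{2N-1}\mathbb ED_n\le R^2\big(1+2\bar\theta\|A\|+K_1\bar\theta^2\big).$$
By (14), there is $K_3$, with the dependence stated for $K$, such that
$$\mathbb E\,G_\tau(x_\nu)\le K_3R^2/N,\qquad1\le\tau\le\underline\tau.\tag{16}$$

For (b), apply Lemma 6 conditionally on $x_\nu$, and use (16) with $\tau=\sigma_0$. This gives the distance bound, the bound for $r_{\mathcal T}$, and
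$$\mathbb E\|\hat x-x_\nu\|^2\le169K_3R^2/N.$$
The remaining bounds follow from (16) and the inequalities
$$r_i(\hat x)\le r_i(x_\nu)+\|\hat x-x_\nu\|,\qquad r_{\mathcal S}(\hat x,\underline\tau)\le3d^{\mathcal S}_{\underline\tau}(x_\nu)+3\|\hat x-x_\nu\|.$$

For (c), (4) gives $O(x,\rho_0)\le3d^{\mathcal T}_{\rho_0}(x)+3d^{\mathcal S}_{\rho_0}(x)$. Therefore $\mathbb E\,O(x_\nu,\rho_0)^2\le18K_3R^2/N$. Apply Lemma 7, note that $r_{\mathcal T},r_{\mathcal S}\le O(\cdot,1)$, and bound $r_i(\hat x)$ as before. ∎

**Corollary 9.** *Under the assumptions of Theorem 8(b), take $\tau_n=2^n$, $\kappa=1/2$, $\ell=N$ and $j_l=1$. The outputs $\hat x_N$ converge strongly to $x^\star$ almost surely, and*
$$\mathbb E\,r_{\mathcal T}(\hat x_N)^2\le\frac{KR^2}N\Big(\frac34\Big)^N,\qquad\mathbb E\Big[r_{\mathcal S}(\hat x_N)^2+\sum_ir_i(\hat x_N)^2\Big]\le\frac{KR^2}N.$$
*Computing $\hat x_N$ takes at most $2N$ steps of (1) and $N$ further evaluations of $\mathcal T$. For commuting semigroups, take $\tau_n=576^n$ and use $\Psi$ with $\ell=N$. Then both mean square semigroup residuals are at most $KR^24^{-N}/N$, at the cost of $64N$ further evaluations of each semigroup.*

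*Proof.* Apply Theorem 8, noting that $\|\hat x_N-x^\star\|\le\sup_{n\ge N}\|x_n-x^\star\|$. ∎

For the lower bounds, take $A=I$, $\gamma=1$ and $h\equiv x_0$, so that $R=\operatorname{dist}(x_0,\Omega)$. A method may evaluate $T(t)$ and $S(t)$ at any times, evaluate $P_C$, and solve the subproblems in (1). Each call gives a displacement, namely the answer minus the submitted point (the proximal center, for a subproblem).

We call it a *span method* if every submitted point, and the output in $C$, lies in $x_0$ plus the span of the earlier displacements. Times and coefficients may be adaptive and random. Scheme (1) and both corrections are span methods for these data.

**Theorem 10.** *For each integer $N\ge1$ and each statement below, there is a problem satisfying the assumptions of Theorem 8, with $R>0$, on which every run of every span method has the stated property.*

*(a) With at most $N$ evaluations of $\mathcal T$, the output $u$ satisfies $r_{\mathcal T}(u)^2\ge2^{-N}R^2$.*

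*(b) If the times submitted to $\mathcal T$ sum to at most $N$, then $r_{\mathcal T}(u)\ge R/(2N)$.*

*(c) With at most $N$ evaluations of $\mathcal T$, and any number of other calls,*
$$\max\big\{r_{\mathcal T}(u),\ \min\{r_{\mathcal S}(u),r_1(u)\}\big\}\ge\frac{c_0R}{\sqrt{N\log(N+1)}},$$
*where $c_0>0$ is absolute. In this problem $m=1$ and both semigroups are u.a.r.*

*Proof.* For (a) and (b), take $C=H=L^2(\mathbb R)$, $f_i=0$ and $S(t)=I$. Let $T(t)$ be translation to the right by $t$, and let $x_0=\delta^{-1/2}\mathbf 1_{[0,\delta]}$. Then $\Omega=\{0\}$ and $R=1$.

Every displacement has integral zero. If all earlier points vanish outside a set $E$, a call at time $t$ replaces $E$ by $E\cup(E+t)$. Starting from $E=[0,\delta]$, the output thus vanishes outside the final set $E$ and has integral $\sqrt\delta$. By the Cauchy–Schwarz inequality,
$$\|u\|^2\ge\delta/|E|.$$

For (a), choose $\delta=2^{-N-1}$, so that $|E|\le2^N\delta=1/2$. Then
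$$\int_0^1\langle u,T(t)u\rangle\,dt\le\|u\|_{L^1}^2\le\tfrac12\|u\|^2.$$
Consequently, $r_{\mathcal T}(u)^2\ge\int_0^1\|u-T(t)u\|^2dt\ge\|u\|^2\ge2^{-N}$.

For (b), choose $\delta=N$, so that $E\subset[0,2N]$. Then $u\perp T(2N)u$, and
$$1\le\sqrt2\,\|u\|=\|u-T(2N)u\|\le2N\,r_{\mathcal T}(u).$$

For (c), choose an integer $d=O(N\log(N+1))$ such that $NP<d$, where $t_*=\log(4d)$ and $P=\lceil8t_*\rceil$. Work in $\mathbb R^{d+1}$ with coordinates $u_0,\dots,u_d$ and $C=\{u_0\ge0\}$. Put $\xi_i=2-i/d$ and $x_0=(0,\xi_1,\dots,\xi_d)$.

Let $Q$ replace $(u_0,u_i)$ by $(\max\{u_0,u_i\},\min\{u_0,u_i\})$, successively for $i=1,\dots,d$. Each replacement is nonexpansive, so the flow of $\dot u=Qu-u$ is a nonexpansive semigroup $\mathcal T$. In coordinates,
$$\dot u_0=\max_{0\le l\le d}u_l-u_0,\qquad\dot u_i=-\Big(u_i-\max_{0\le l<i}u_l\Big)_+\quad(i\ge1).\tag{17}$$
Thus $u_0$ is nondecreasing, the other coordinates are nonincreasing, and $C$ is invariant. The quantity $\max_lu_l-u_0$ decays at least as fast as $e^{-t}$ and bounds every $|\dot u_i|$. Hence $\mathcal T$ is u.a.r.

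Define
$$S(t)u=(e^{-t}u_0,u_1,\dots,u_d),\qquad f_1(u,v)=u_0(v_0-u_0).$$
Then $\mathcal S$ is u.a.r., $f_1$ is admissible, and $\Omega=\{u:u_0=0,\ u_i\le0\text{ for }i\ge1\}$. So $R=\|x_0\|\le2\sqrt d$. All calls other than those to $\mathcal T$ change only coordinate $0$.

We claim that if $u\in C$, $q+P<d$ and $u_i=\xi_i$ for $i>q$, then $(T(t)u)_i=\xi_i$ for all $i>q+P$ and all $t\ge0$. Along the orbit, put $\Delta_l(t)=\xi_{q+l}-u_{q+l}(t)\ge0$. By (17),
$$\dot\Delta_1\le2,\qquad\dot\Delta_l\le(\Delta_{l-1}-1/d)_+\quad(l\ge2).$$
Hence $\Delta_l(t)\le2t^l/l!$. On $[0,t_*]$, this gives
$$\Delta_P\le2(et_*/P)^P\le2e^{-P}\le\frac1{2d}.$$
It follows that $\Delta_l=0$ on this interval for all $l>P$. On the same interval, $\dot u_0\ge\xi_{q+P}-\frac1{2d}-u_0$, and so
$$u_0(t_*)\ge\Big(\xi_{q+P}-\frac1{2d}\Big)(1-e^{-t_*})\ge\xi_{q+P}-\frac1d=\xi_{q+P+1}.$$
Since $u_0$ is nondecreasing, (17) shows that the coordinates beyond $q+P$ never move afterwards. This proves the claim.

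After $N$ evaluations, the output therefore has $u_d=\xi_d=1$. If $u_0\ge1/2$, then $r_{\mathcal S}(u)=(1-e^{-1})u_0$ and $r_1(u)=u_0/2$ both exceed $1/6$. If $u_0<1/2$, put $r=r_{\mathcal T}(u)$. On $[0,1]$, the orbit satisfies $\dot u_0\ge u_d-u_0\ge\frac12-2r$. Integration gives $r\ge\frac12-2r$, so $r\ge1/6$. Since $1/6\ge R/(12\sqrt d)$, statement (c) follows. ∎

Thus, for span methods, the geometric order in Corollary 9 cannot be improved, and it requires exponentially long times. The commutativity assumption in Theorem 8(c) cannot be omitted, even for u.a.r. semigroups. The order $N^{-1/2}$ of the remaining residuals is optimal up to $\sqrt{\log N}$; we do not know whether this factor can be removed.

## 4. Application

If $F_i:C\to H$ is monotone and Lipschitz continuous, then $f_i(x,y)=\langle F_ix,y-x\rangle$ is admissible. The two subproblems in (1) become
$$w_{n,i}=P_C(x_n-\lambda_{n,i}F_ix_n),\qquad z_{n,i}=P_C(x_n-\lambda_{n,i}F_iw_{n,i}).$$
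Theorem 8 therefore applies to common solutions of variational inequalities and two semigroups.

For a single semigroup, the correction can be used on its own. It then either approaches the optimal base of the geometric rate or attains the optimal order of total time.

**Theorem 11.** *Let $\mathcal T$ be a nonexpansive semigroup on $C$ with $F(\mathcal T)\ne\emptyset$. Let $x\in C$ and $R=\operatorname{dist}(x,F(\mathcal T))$.*

*(a) If $j_l=1$ for all $l$, then $\Phi$ uses $\ell$ evaluations and*
$$\mathbb E\,r_{\mathcal T}(\Phi(x))^2\le9\big(\tfrac12+\kappa^2\big)^\ell R^2.$$

*(b) If $\kappa=1/2$ and $j_l=\min\{(l+1)^2,\ell\}$, then $\Phi$ uses at most $\ell^2$ evaluations, its expected total time is at most $6\cdot2^\ell$, and*
$$\mathbb E\,r_{\mathcal T}(\Phi(x))^2\le9e^9\,4^{-\ell}R^2.$$

*Proof.* Inequality (5) with $v=0$ gives $d_{\sigma_0}(x)\le R$, so (a) follows from Lemma 6. In (b),
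$$\sum_l\frac1{j_l+1}\le1+\sum_{i\ge1}\frac1{i^2+1}<\frac94,$$
and hence $\Pi\le e^94^{-\ell}$. The expected total time is
$$\sum_l\sigma_l\sum_{i=1}^{j_l}\frac1i\le2^\ell\sum_{l\ge0}2^{-l}(1+2l)=6\cdot2^\ell.\qquad∎$$

Since $\kappa$ may be arbitrarily small, Theorems 10(a) and 11(a) identify $1/2$ as the infimum of the bases that span methods can achieve for the mean square residual. By Theorem 11(b), root mean square accuracy $\varepsilon\le R/2$ needs only $O(\log^2(R/\varepsilon))$ evaluations and expected total time $O(R/\varepsilon)$. By Theorem 10(b) and Markov's inequality, this order of time is optimal for span methods.

Latif and Eslamian also use powers of a nonexpansive mapping [1, Theorem 9]. The correction extends to such powers.

**Theorem 12.** *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. Let $x\in C$, $R=\operatorname{dist}(x,F(T))$, and let $j,\ell\ge1$ be integers. In (11), take $j_l=j$ and $\sigma_l=j\,2^{\ell-l}$. In (7), replace $T(s_i)$ by $T^{s_i}$, where $s_i$ is geometric on $\{1,2,\dots\}$ with mean $\sigma/i$. The output $\hat x$ satisfies*
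$$\mathbb E\|\hat x-T\hat x\|^2\le9\Big(\frac14+\frac1{j+1}\Big)^\ell R^2.$$
*It uses $j\ell$ powers, whose exponents have expected sum at most $2^{\ell+1}j(1+\log j)$.*

*Proof.* The operator $M=I-T$ is monotone on $C$. By the contraction principle, $y+\sigma(y-Ty)=z$ has a unique solution $y=J_\sigma z\in C$ for each $z\in C$. The proof of Lemma 2 therefore applies on $C$.

For $v=y-Ty$, the inequality $\|Tu-y+v\|\le\|u-y\|$ implies
$$\|T^su-y\|^2\le\|u-y\|^2-2\sum_{i=1}^s\langle v,T^iu-y\rangle.$$
A geometric variable of mean $\rho\ge1$ satisfies $\mathbb P(s\ge i)=\rho\,\mathbb P(s=i)$. Hence (10) holds, and so does (8). As in Lemma 6,
$$\mathbb E\,d_{\sigma_\ell}(\hat x)^2\le\Big(\frac14+\frac1{j+1}\Big)^\ell R^2.$$
Finally, $\|z-Tz\|\le(2+1/\sigma_\ell)d_{\sigma_\ell}(z)\le3d_{\sigma_\ell}(z)$. The expected sum of the exponents is $\sum_l\sigma_l\sum_{i\le j}1/i$, which gives the stated bound. ∎

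Given $\delta>0$, choose $j$ so large that $\frac14+\frac1{j+1}\le4^{-1/(1+\delta)}$. Root mean square accuracy $\varepsilon\le R/2$ is then reached with $O_\delta((R/\varepsilon)^{1+\delta})$ expected applications of $T$ and only $O_\delta(\log(R/\varepsilon))$ averaging steps. Halpern's iteration averages after every application.
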